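# Online Conformal Selection with Moving Clipped Scores: Sharp FDR Inflation under Exchangeability and a Repair by Random Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal selection with accept-to-reject changes (OCS-ARC) lets each candidate have its own predefined threshold, but its false discovery rate (FDR) guarantee uses one score function for the whole stream. Clipping the score at the current threshold always selects a superset of what the residual score or any fixed clipped score selects. We determine what this improvement costs. For exchangeable data and at most $d$ distinct thresholds, the worst-case FDR at nominal level $q$, over all weights and sample sizes, is

$$(1+o(1))\,q\,d\,(1-q^{1/d})\qquad\text{as }q\to0,\text{ uniformly in }d .$$

With unrestricted thresholds it is $(1+o(1))\,q\log(1/q)$, even for the offline Benjamini–Hochberg procedure with non-randomized p-values. For i.i.d. data, by contrast, the FDR is at most $\pi^2q/6$. We then restore FDR at most $q$ under exchangeability, with irreversible selections, by adding one shared random number of mean $\sqrt{2/(n+1)}$ to all p-values, where $n\ge5$ is the calibration size. For fixed $q\le1/2$, this order is optimal among shared, data-independent additive corrections.

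## 1 Introduction

Screening pipelines often judge different candidates against different standards. A laboratory may tighten its potency requirement between rounds, and an employer may set a separate bar for each position. Conformal selection (Jin & Candès, 2023) accommodates this by testing whether the $t$-th response exceeds a threshold $c_t$. Liu et al. (2025) combine it with the online Benjamini–Hochberg (BH) procedure (Fischer et al., 2024) to make selections irreversible. They prove the same FDR guarantee for the resulting method, OCS-ARC, under i.i.d. sampling and under exchangeability. The second case matters because it covers sampling without replacement from a fixed library.

The most powerful score in their experiments is `CLIP`, which is built around a single threshold. When thresholds vary, it is natural to clip at $c_t$ at timestep $t$. Each p-value remains valid, and none is larger than under either of their two scores. However, the score now changes over time, so their theorems no longer apply.

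In this work, we establish how far the guarantee extends.

- **Exchangeable data.** As $q\to0$, the worst-case inflation factor with $d$ thresholds is asymptotic to $d(1-q^{1/d})$ (Theorem 3). Two thresholds can thus double the FDR. With unrestricted thresholds the factor is $\log(1/q)$. For non-randomized p-values, equal weights already attain it (Theorem 4).
- **I.i.d. data.** The factor never exceeds $\pi^2/6$ (Proposition 5). The two assumptions are therefore separated by an unbounded factor.
- **Repair.** A shared random padding of order $n^{-1/2}$ restores exact control under exchangeability (Theorem 6). For fixed $q\le1/2$, no shared data-independent padding of smaller order does so, and a deterministic one cannot vanish as $n$ grows (Theorem 7).

To our knowledge, the best bound previously applicable under exchangeability is the arbitrary-dependence bound $q\sum_{k\le t}1/k$ (Benjamini & Yekutieli, 2001; Fischer et al., 2024), which diverges with $t$. The rate $q\log(1/q)$ appears in Su (2018) and Fischer et al. (2024) for positively dependent nulls. Their lower bounds use non-null p-values or stopping times chosen after seeing the nulls. Our upper bound needs no positive dependence, and in our examples the model, thresholds, weights and horizon are all fixed in advance.

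Recent analyses of BH cover compound p-values (Barber & Samworth, 2025), weighted conformal p-values (Lim, 2026) and conditionally independent tests (arXiv:2612.48850). Our logarithm has a different source: in a finite library, the calibration set reveals which items are left for testing. Existing remedies for dependence include conditional calibration (Fithian & Lei, 2022), which is offline, and calibration-conditional p-values (Bates et al., 2023), which assume independence. One can also use rank e-values with prespecified cutoffs (Sun et al., 2026).

## 2 Preliminary

**Problem setup.** Let $Z_i=(X_i,Y_i)$. The calibration data are $Z_1,\dots,Z_n$, and $X_{n+t}$ arrives at timestep $t\le T$. We write $m=n+1$ throughout. The thresholds $c_t$ are deterministic, and candidate $t$ is *null* if $Y_{n+t}\le c_t$. For a selection set $\mathcal R_t\subseteq[t]$, let $\mathrm{FDP}_t$ be its fraction of nulls, with $0/0=0$, and let $\mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t]$. The data are *exchangeable* if the law of $(Z_1,\dots,Z_{n+T})$ is permutation invariant.

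**OCS-ARC with time-varying scores.** Let $V_1,V_2,\dots$ be predefined scores that are *monotone*, that is, nondecreasing in $y$. With $\hat V_t=V_t(X_{n+t},c_t)$, set

$$p_t=\frac1m\Big(U_t+\sum_{i=1}^n\big[\mathbb 1\{V_t(Z_i)<\hat V_t\}+U_t\mathbb 1\{V_t(Z_i)=\hat V_t\}\big]\Big).\tag{1}$$

The $U_t$ are either independent uniforms on $(0,1]$ (*randomized*) or all equal to one (*non-randomized*). Results cover both versions unless stated otherwise.

Fix deterministic weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. Candidate $j$ *passes level* $k$ if $p_j\le kq\gamma_j$. Let $k_t^*$ be the largest $k\in\{0,\dots,t\}$ such that at least $k$ candidates in $[t]$ pass level $k$, and select

$$\mathcal R_t=\{j\le t:\ p_j\le k_t^*q\gamma_j\}.\tag{2}$$

Then $|\mathcal R_t|=k_t^*$. Since $k^*_t$ is nondecreasing, the sets are nested, which is the *accept-to-reject changes* (ARC) property. If $\gamma_t=1/T$, then $\mathcal R_T$ is the offline BH selection.

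**Definition 1.** For a pretrained model $\hat\mu$ with values in $[0,1]$, the *moving clipped score* is

$$V_t(x,y)=2\cdot\mathbb 1\{y>c_t\}-\hat\mu(x).$$

When the predictions are distinct, it gives $p_t=(L_t+U_t)/m$, where

$$L_t=\#\{i\le n:\ Y_i\le c_t,\ \hat\mu(X_i)>\hat\mu(X_{n+t})\}.$$

Consider any score $f(\hat\mu(x),y)$ that is strictly decreasing in its first argument and nondecreasing in its second. This includes the residual score and every fixed clipped score. Each summand of (1) is at least as large under such a score as under the moving clipped score. The latter therefore selects a superset on every dataset. It can nevertheless violate the nominal level with only two candidates.

**Example 2.** Number 21 items in decreasing order of $\hat\mu$. Items 2 and 3 have response $-1$, and the others have response $0$. Permute them uniformly and take $n=19$, $T=2$, $(c_1,c_2)=(-1,0)$, equal weights and $q=0.1$.

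Among the 420 ordered test pairs, a single null is selected for the 36 pairs $(i,1)$ and $(2,i)$ with $i>3$. Both candidates are selected for the 20 pairs $(i,2)$ and for $(2,1),(3,1),(1,3),(2,3)$. Of these 24 pairs, four have FDP $1$ and twenty have FDP $1/2$. No other pair yields a false selection. Hence $\mathrm{FDR}_2=50/420\approx0.119$.

When item 2 is the second candidate, its absence from the calibration set lowers $p_1$. This in turn relaxes the level that item 2 itself must pass. Our lower bounds repeat this mechanism at many scales.

## 3 Main Results

**The worst case under exchangeability.** Let $F_d(q)$ be the supremum of $\mathrm{FDR}_T$ for the moving clipped score. The supremum is over all $n$, $T$, exchangeable laws, models, weights, and threshold sequences with at most $d$ distinct values. Let $F_\infty=\sup_dF_d$, and define

$$\psi_d(q)=d(1-q^{1/d}),\qquad\psi_\infty(q)=\log(1/q).$$

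**Theorem 3.** *For all $q\in(0,1)$ and $d\in\mathbb N^+\cup\{\infty\}$,*

$$F_d(q)\le q\min\{d,\ \psi_d(q)+9\}.$$

*Moreover, $F_d(q)/(q\psi_d(q))\to1$ as $q\to0$, uniformly in $d$.*

The proof is in Appendix B.1. Its examples are random permutations of a fixed library, with no tied scores and with nondecreasing thresholds. They use unequal weights. The next theorem, proved in Appendix B.2, shows that the logarithm does not depend on this freedom.

**Theorem 4.** *Restrict the supremum defining $F_\infty(q)$ to equal weights $\gamma_t=1/T$ and non-randomized p-values. It still equals $(1+o(1))\,q\log(1/q)$ as $q\to0$.*

No such example exists for independent data (Appendix B.3).

**Proposition 5.** *For i.i.d. data and any predefined monotone scores $V_t$, procedure (2) satisfies $\mathrm{FDR}_t\le\pi^2q/6$ at every timestep.*

**Random padding.** The examples place p-values within one calibration point of a decision boundary. A shared random shift makes this unlikely. The device resembles the noisy threshold of the sparse vector technique in differential privacy (Dwork & Roth, 2014).

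> **Algorithm 1: Padded OCS-ARC**
>
> 1. Before the stream starts, draw an independent geometric variable $H\in\{1,2,\dots\}$ with mean $\sqrt{2m}$.
> 2. At timestep $t$, compute (1). Set $p_t^+=p_t+H/m$ if this is at most one, and $p_t^+=\infty$ otherwise.
> 3. Apply (2) to $p_1^+,\dots,p_t^+$.

**Theorem 6.** *Let $n\ge5$. For exchangeable data and any predefined monotone scores $V_t$, Algorithm 1 is an ARC procedure with $\mathrm{FDR}_t\le q$ for every $q\in(0,1)$ and every timestep $t$.*

**Theorem 7.** *Let $q\le1/2$. Replace $H$ in Algorithm 1 by any nonnegative random variable independent of the data and the $U_t$. Suppose that $\mathrm{FDR}_2\le q$ for all exchangeable instances with the moving clipped score, two candidates and equal weights. Then*

$$\mathbb E H+1\ge\sqrt{qm}/32 .$$

*If $H$ is deterministic, then $H+1\ge qm/256$.*

The proofs are in Appendices B.4 and B.5.

**Remark 8.** Suppose the unpadded procedure at level $(1-\varepsilon)q$ selects $\mathcal R'$. If $H/m\le\min\{\varepsilon q\gamma_j|\mathcal R'|,\,1-p_j\}$ for all $j\in\mathcal R'$, then these candidates all pass level $|\mathcal R'|$ in Algorithm 1 and are selected. Padding is thus cheap when the selection cutoffs are large compared with $n^{-1/2}$. It can be costly otherwise.

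**Extension to multivariate responses.** Proposition 5 and Theorem 6 use monotonicity only to obtain $V_t(Z_{n+t})\le\hat V_t$ for null candidates. They therefore also cover predefined time-varying target regions, each with its own regional monotone score (Bai et al., 2025).

## 4 Conclusion

Clipping at the current threshold separates the i.i.d. and exchangeable guarantees of OCS-ARC. We found the sharp small-$q$ inflation under exchangeability and the optimal order in $n$ of a shared additive repair. We do not claim that $\pi^2/6$ is sharp for predefined thresholds, and Theorem 7 does not rule out repairs of other forms.

# Appendix

## A Auxiliary Facts

Let $p_j^*$ be the oracle p-value, obtained from (1) by replacing $\hat V_j$ with $V_j(Z_{n+j})$. Since (1) is nondecreasing in $\hat V_j$, we have $p_j\ge p_j^*$ when $j$ is null. For the moving clipped score this is an equality.

Fix $t$. Let $k^{(j)}\ge1$ be the value of $k_t^*$ after setting $p_j$ to zero. It is nonincreasing in the other p-values. Setting $p_j$ to zero does not change the count at any level that $j$ already passes. Hence $j\in\mathcal R_t$ if and only if $p_j\le k^{(j)}q\gamma_j$, and in that case $k_t^*=k^{(j)}$. This gives the standard decomposition

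$$\mathrm{FDP}_t=\sum_{j\le t}\frac{\mathbb 1\{j\text{ null},\ p_j\le k^{(j)}q\gamma_j\}}{k^{(j)}}.\tag{3}$$

Let $\mathcal F_j$ be generated by the multiset $\mathcal B_j=\{Z_1,\dots,Z_n,Z_{n+j}\}$ and the pairs $(Z_{n+l},U_l)$ for $l\ne j$. Under exchangeability, $Z_{n+j}$ is uniform on $\mathcal B_j$ given $\mathcal F_j$, so $\mathbb P(p_j^*\le u\mid\mathcal F_j)\le u$. Consequently,

$$\mathbb E[f(p_j^*)\mid\mathcal F_j]\le\int_0^\infty f(u)\,du\tag{4}$$

for every nonnegative, nonincreasing function $f$ determined by $\mathcal F_j$.

The next lemma reduces to maxima of exponential sample means, whose law was found by Cheliotis & Papadatos (2019). We include a short proof.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n,\xi,U$ be independent uniforms. Let $G$ be the distribution function of $(\#\{i:\xi_i<\xi\}+U)/m$ given $\xi_1,\dots,\xi_n$. Then $\mathbb EG(u)\le u$, and $G(u)\le Mu$ for all $u\ge0$, where $\mathbb EM\le\pi^2/6$.*

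*Proof.* The variable is marginally uniform, which gives the first claim. The function $G$ linearly interpolates the points $(r/m,\xi_{(r)})$, with $\xi_{(0)}=0$ and $\xi_{(m)}=1$. So we may take $M=\max_{1\le r\le m}m\xi_{(r)}/r$.

Let $\Gamma_r$ be the partial sums of independent standard exponentials, and let $A_r=\max_{i\le r}\Gamma_i/i$. The ratios $(\Gamma_i/\Gamma_r)_{i<r}$ are uniform order statistics independent of $\Gamma_r$. Thus $\mathbb EM=\mathbb EA_m$, and

$$\mathbb EA_r-\mathbb EA_{r-1}=\mathbb E(1-B_r)_+,\qquad B_r=rA_{r-1}/\Gamma_r .$$

Almost surely, exactly one cyclic shift of the first $r$ exponentials has $B_r\le1$, so $\mathbb P(B_r\le1)=1/r$. Scaling the order statistics gives $\mathbb P(B_r\le x)=x^{r-1}/r$ on $[0,1]$. The increment is therefore $r^{-2}$, and $\mathbb EM=\sum_{r\le m}r^{-2}$. □

## B Omitted Proofs

### B.1 Proof of Theorem 3

We bound small and large selection sets separately, and then construct the examples.

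**Lemma B.1.** *For exchangeable data and the moving clipped score with at most $d<\infty$ thresholds,*

$$\mathrm{FDR}_t\le dq,\qquad\mathbb E[\mathrm{FDP}_t\mathbb 1\{k_t^*\le1/q\}]\le q(1+\psi_d(q)).$$

*Proof.* Fix $j$ and condition on $\mathcal F_j$. Write $k(z)$ and $p(z,u)$ for the values of $k^{(j)}$ and $p_j^*$ when $Z_{n+j}=z$ and $U_j=u$.

The thresholds divide the elements of $\mathcal B_j$ with response at most $c_j$ into at most $d$ bands. If $z,z'$ share a band and $\hat\mu(z)\ge\hat\mu(z')$, then $V_l(z)\le V_l(z')$ for all $l$. Leaving $z$ out of the calibration set in place of $z'$ cannot increase any $p_l$ with $l\neq j$. Hence $k(z)\ge k(z')$.

Call $z$ *active* if $p(z,u)\le k(z)q\gamma_j$ for some possible value $u$ of $U_j$. In each band with an active element, choose an active $z'$ with the smallest prediction, and put $\kappa=k(z')$. Suppose $z$ lies in this band and $p(z,u)\le k(z)q\gamma_j$. Then $k(z)\ge\kappa$. We also have $p(z,u)\le\kappa q\gamma_j$, by considering two cases:

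(i) If $\hat\mu(z)=\hat\mu(z')$, then $k(z)=\kappa$.

(ii) If $\hat\mu(z)>\hat\mu(z')$, then $p(z,u)\le p(z',u')$ for all $u'$, and $z'$ is active.

Sort the values obtained from the bands as $\kappa_1\le\dots\le\kappa_b$, where $b\le d$, and put $\kappa_0=0$. The $j$-th term of (3) is at most $\max_i\mathbb 1\{p_j^*\le\kappa_iq\gamma_j\}/\kappa_i$. By (4), its conditional mean is at most

$$q\gamma_j\sum_{i=1}^b\Big(1-\frac{\kappa_{i-1}}{\kappa_i}\Big)\le dq\gamma_j .$$

On $\{k_t^*\le1/q\}$, only the values $\kappa_i\le1/q$ are needed. Their ratios $\kappa_{i-1}/\kappa_i$ for $i\ge2$ have product at least $q$. Append ones to obtain $d$ ratios. By the AM–GM inequality, the sum is then at most $1+d(1-q^{1/d})$. Summing over $j$ proves both claims. □

**Lemma B.2.** *For exchangeable data and any predefined monotone scores,*

$$\mathbb E[\mathrm{FDP}_t\mathbb 1\{k_t^*>1/q\}]\le8q.$$

*Proof.* For real $k>0$, let $S(k)=\sum_{j\le t}\mathbb 1\{p_j^*\le kq\gamma_j\}$, using randomized oracle p-values. Randomization only lowers p-values, so in both versions it suffices to bound $\mathbb E\sup_{k>1/q}S(k)/k$.

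For each $j$, rank all $n+t$ points by $V_j$, breaking ties uniformly at random. Replace the ranks by the order statistics of a fresh uniform sample of size $n+t$. This gives variables $\xi^j_1,\dots,\xi^j_{n+t}$, which are i.i.d. uniform for each fixed $j$ by exchangeability. With fresh uniforms $U_{jl}$, define

$$P_{jl}=\frac{\#\{i\le n:\xi_i^j<\xi^j_{n+l}\}+U_{jl}}m,\qquad j,l\le t .$$

All auxiliary randomness is independent across $j$. The diagonal of $P$ then has the joint law of $(p_j^*)_{j\le t}$, so we may compute $S$ from it. The columns of $P$ are exchangeable. Given $\xi^j_1,\dots,\xi^j_n$, row $j$ is i.i.d. with a distribution function $G_j(u)\le M_ju$, as in Lemma A.1.

Fix $k$, and put $a_{jl}=\mathbb 1\{P_{jl}\le kq\gamma_j\}$ and $\bar S=t^{-1}\sum_{j,l}a_{jl}$. Given the multiset of columns, $S(k)$ is a sum along a uniform permutation, with mean $\bar S$. For $t\ge2$, its variance is $(t-1)^{-1}$ times the squared Frobenius norm of the doubly centered matrix $a$ (Hoeffding, 1951). Centering does not increase this norm, so the variance is at most $2\bar S$. For $t=1$ it is zero. Therefore

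$$\|S(k)-\bar S\|_2\le\sqrt{2kq}.$$

The average of row $j$ of $a$ differs from $G_j(kq\gamma_j)$ by at most $\sqrt{kq\gamma_j/t}$ in $L^2$. By Cauchy–Schwarz, these errors sum to at most $\sqrt{kq}$. Thus $\Delta(k)=S(k)-\sum_jG_j(kq\gamma_j)$ satisfies $\|\Delta(k)\|_2\le(1+\sqrt2)\sqrt{kq}$.

Take $k_i=(3/2)^i/q$ for $i\ge1$. Since $S$ is nondecreasing,

$$\mathbb E\sup_{k>1/q}\frac{S(k)}k\le\frac32\Bigg[q\sum_j\gamma_j\mathbb EM_j+\Big(\sum_{i\ge1}\frac{\|\Delta(k_i)\|_2^2}{k_i^2}\Big)^{1/2}\Bigg]\le\frac32\Big(\frac{\pi^2}6+2+\sqrt2\Big)q<8q.\qquad\square$$

**Lemma B.3.** *Let $q<1/e$, and let $0=k_0<k_1=1<\dots<k_d=K$ be integers. Then*

$$F_d(q)\ge q\Big(1-Kq-\frac{eq}{1-eq}\Big)\sum_{\ell=1}^d\frac{k_\ell-k_{\ell-1}}{k_\ell}.$$

*Proof.* **Construction.** For a large integer $T_0$, put

$$s=T=T_0+K-1,\qquad m=\lceil s(T_0+K^2)/q\rceil,\qquad N=n+T .$$

Number $N$ items in strictly decreasing order of $\hat\mu$. *Layer* $\ell$ consists of the items in $(k_{\ell-1}s,k_\ell s]$, which have response $-\ell$. All other items have response $0$. The data are a uniform permutation of the items. Let $A_\ell=(K-k_{\ell-1})s$ be the number of items in layers $\ell,\dots,d$.

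There are two kinds of timesteps.

- For $\ell=d,\dots,2$, there are $k_\ell-k_{\ell-1}$ *probes of type* $\ell$, with threshold $-\ell$ and weight $A_\ell/(k_\ell qm)$.
- Then come $T_0$ *main steps*, with threshold $0$ and weight $s/(qm)$.

There are $d$ thresholds, and the total weight is at most $s(T_0+K^2)/(qm)\le1$.

Let $E_\ell$ be the event that both of the following hold:

- Exactly one test item lies in $[1,Ks]$, and it belongs to layer $\ell$ and arrives at a main step.
- For every $i\ge1$, fewer than $i$ test items lie in $(Ks,(K+i+1)s]$.

**Selection on $E_\ell$.** A probe of type $v$ passes level $k$ when $L+U\le A_vk/k_v$. Its count $L$ is $A_v-1$ if $v\le\ell$, and $A_v$ otherwise. Hence all types $v\le\ell$ pass level $k_\ell$, while a type $v>\ell$ can pass level $k$ only if $k>k_v$.

The distinguished test item is null and has $L+1\le k_\ell s$, so it passes level $k_\ell$. Together with the $k_\ell-1$ probes of types at most $\ell$, this gives $k_T^*\ge k_\ell$.

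An item numbered $I$ at a main step has $L\ge I-T$. It can therefore pass level $k$ only if $I<(k+1)s$. For $k_\ell<k\le K$, at most $k-2$ probes and one main step pass. For $k=K+i$, at most $K-1$ probes and $i$ main steps pass. Thus $k_T^*=k_\ell$ and $\mathrm{FDP}_T\ge1/k_\ell$.

**Probability of $E_\ell$.** Condition on a specified main step receiving an item of layer $\ell$, and put $\theta=Ts/(N-1)$. Some other test item lies in $[1,Ks]$ with probability at most $K\theta$. The second condition fails at $i$ with probability at most $((i+1)\theta)^i/i!\le(e\theta)^i$. Hence

$$\mathbb P(E_\ell)\ge\frac{T_0s}N(k_\ell-k_{\ell-1})\Big(1-K\theta-\frac{e\theta}{1-e\theta}\Big).$$

The events $E_\ell$ are disjoint. Both $T_0s/N$ and $\theta$ tend to $q$ as $T_0\to\infty$, which proves the claim. □

*Proof of Theorem 3.* Lemmas B.1 and B.2 give the upper bound for finite $d$. Since $\psi_d\uparrow\psi_\infty$, every claim for $d=\infty$ follows by taking suprema.

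Put $\Lambda=\log(1/q)$. If $d\le\sqrt\Lambda$, then $d\le\psi_d/(1-e^{-\sqrt\Lambda})$. Otherwise $\psi_d\ge\sqrt\Lambda(1-e^{-\sqrt\Lambda})$, so the additive constant is negligible. Thus $F_d\le(1+o(1))q\psi_d$ uniformly in $d$.

For the lower bound, fix $\varepsilon\in(0,1)$. Put $\lambda=q^{-(1-\varepsilon)/d}$ and $k_\ell=\lfloor\lambda^{\ell-1}\rfloor$ for $1\le\ell\le d$, so that $Kq\le q^\varepsilon$. Then

$$\sum_\ell\frac{k_\ell-k_{\ell-1}}{k_\ell}\ge\sum_\ell\frac{k_\ell-k_{\ell-1}}{\lambda^{\ell-1}}\ge1+(d-1)\Big(1-\frac1\lambda\Big)-\frac1\lambda=d\Big(1-\frac1\lambda\Big).$$

The second inequality follows by summation by parts, because the rounding errors lie in $[0,1)$ and vanish at $\ell=1$. By concavity of $x\mapsto1-e^{-x}$, the right side is at least $(1-\varepsilon)\psi_d$. Delete repeated values of $k_\ell$ and apply Lemma B.3. For small $q$ and all $d$,

$$\frac{F_d(q)}{q\psi_d(q)}\ge(1-\varepsilon)\Big(1-q^\varepsilon-\frac{eq}{1-eq}\Big).$$

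Let $q\to0$ and then $\varepsilon\to0$. □

### B.2 Proof of Theorem 4

*Proof.* Theorem 3 gives the upper bound. For the lower bound, fix $\varepsilon\in(0,1/4)$ and take $q$ small. We let $n\to\infty$ first and $q\to0$ second.

**Scales.** Set $r_0=0$ and $r_1=\lceil q^{-\varepsilon}\rceil$. Choose integers

$$r_\ell\in[(1+\varepsilon)r_{\ell-1},(1+2\varepsilon)r_{\ell-1}]$$

so that the sums $r_u+r_v$ with $0\le u\le v$ are all distinct. Stop at the last index $D$ with $r_D\le q^{2\varepsilon-1}$, so that $D=O(\log(1/q))$. These choices are possible, since each step excludes at most $(D+1)^3$ values from an interval of length at least $\varepsilon q^{-\varepsilon}$. We have

$$\sum_{\ell=1}^D\frac{r_\ell-r_{\ell-1}}{r_\ell}\ge\frac{\log(r_D/r_1)}{1+2\varepsilon}\ge\frac{1-3\varepsilon}{1+2\varepsilon}\log\frac1q-O(1).\tag{5}$$

Put $w=q^{-\varepsilon}$, $T=\lceil wqm\rceil$, $\theta=wq/(1+wq)$ and $g=\lceil\sqrt w/\theta\rceil$.

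**Library.** The data are a uniform permutation of $n+T$ items, listed here in strictly decreasing order of $\hat\mu$.

1. First come $2r_D$ *top items*. Those numbered in $(r_{\ell-1},r_\ell]$ form layer $\ell$ and have response $-\ell$. The last $r_D$ have response $-D$. For each $\ell\le D$, insert $g$ *witnesses of type* $\ell$, with response $1$, just after top item $r_{\ell-1}+r_\ell$.
2. Next come $r_D-1$ *fillers*, with responses $-D-r_D+v$ for $v=1,\dots,r_D-1$.
3. All remaining items are *bulk* and have response $-D$.

**Thresholds.** For each $\ell\le D$, there are $\beta_\ell-\beta_{\ell-1}$ *base steps* with threshold $-D-r_D+r_\ell-1$. Here $\beta_0=0$, and the other $\beta_\ell$ are constants specified below. For each $\ell\le D$, there is also a *probe block* of $\lfloor\varepsilon T/D\rfloor$ steps with threshold $-\ell$. The remaining steps are *main steps*, with threshold $-1$.

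As $n\to\infty$, the placements of the finitely many non-bulk items become independent. Each lands in a given probe block with probability $\varepsilon\theta/D$, at a main step with probability $(1-\varepsilon)\theta$, and otherwise in the calibration set. Expectations below refer to this limit.

Define the *nominal count* of a test witness as the number of library items that precede it and are null at its threshold. Consider three quantities:

- the number $W_\ell$ of test witnesses with nominal count less than $r_\ell$, with mean $\nu_\ell$;
- the number of type-$\ell$ witnesses in probe block $\ell$, with mean $a=g\varepsilon\theta/D$;
- the total number of test witnesses, with mean $\Omega=Dg\theta$.

Each has variance at most $\Omega$. As $q\to0$, we have $\Omega=o(w)$, $a\to\infty$ and $D\Omega/a^2\to0$. By Chebyshev's inequality, all $2D+1$ quantities are within $a/8$ of their means with probability $1-o(1)$. Set

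$$\beta_\ell=\lfloor r_\ell w-\nu_\ell-a/2\rfloor .$$

This sequence is positive and increasing for small $q$.

Let $E_\ell$ be the event that all of the following hold:

- The witness counts satisfy the bounds above, and all base steps receive bulk items.
- Exactly one top item or filler is a test item, and it lies in layer $\ell$ and arrives at a main step.
- For every $i\ge1$, fewer than $i$ of the first $2i-1$ bulk items are test items.

Given the non-bulk placements, the last condition fails with limiting probability at most $\sum_{i\ge1}(4\theta)^i=o(1)$. Since $r_D\theta\le q^\varepsilon$, we obtain, uniformly in $\ell$,

$$\liminf_{n\to\infty}\mathbb P(E_\ell)\ge(1-o(1))(1-\varepsilon)\theta(r_\ell-r_{\ell-1}).\tag{6}$$

**Selection on $E_\ell$.** Let $C_r=\#\{j:L_j+1\le r\}$ and $w_n=T/(qm)$, so that $w_n\ge w$ and $w_n\to w$. BH selects the candidates counted by $C_r$ for the largest integer $r$ with $C_r\ge rw_n$.

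Base steps of type $i$ have $L+1=r_i$. The type-$\ell$ witnesses in probe block $\ell$ have nominal count $r_\ell$. The distinguished test item is among the items they count, so their actual count is $r_\ell-1$. Therefore, for large $n$,

$$C_{r_\ell}\ge\beta_\ell+\nu_\ell+3a/4\ge r_\ell w+a/4-1\ge r_\ell w_n .$$

We now rule out every $r>r_\ell$. A bulk item at a probe or main step has $L\ge r_D+L'$, where $L'$ counts the calibration bulk items ahead of it. Such items contribute nothing to $C_r$ for $r\le r_D$, and at most $i-1$ to $C_{r_D+i}$. Witnesses and the distinguished item together contribute at most $w/2$. It follows that $C_r<rw$ whenever $r>r_\ell$ is not one of the $r_i$.

It remains to treat $r=r_i$ with $i>\ell$. A type-$u$ witness at threshold $-v$ has nominal count $r_i$ only if

$$r_{u-1}+r_u=r_{v-1}+r_i .$$

Since the sums are distinct, $\{u-1,u\}=\{v-1,i\}$, and so $v\ge i>\ell$. The distinguished item is not null at that threshold, so this count is not reduced. Hence $C_{r_i}\le\beta_i+W_i+1<r_iw$.

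BH thus selects $C_{r_\ell}\le(r_\ell+1)w$ candidates, including the distinguished null. The events $E_\ell$ are disjoint, $\theta/w\sim q$, and $r_1\to\infty$. By (5) and (6), the supremum of the FDR is at least

$$(1-o(1))\frac{(1-\varepsilon)(1-3\varepsilon)}{1+2\varepsilon}\,q\log\frac1q .$$

Let $\varepsilon\to0$. □

### B.3 Proof of Proposition 5

*Proof.* Let $\mathcal D$ be the calibration data and fix $j$. Apply the randomized probability integral transform to $V_j(Z_1),\dots,V_j(Z_n),V_j(Z_{n+j})$. This gives independent uniforms whose order refines that of the scores, with ties broken uniformly. The last uniform is independent of $\mathcal D$ and the others jointly. Lemma A.1 yields

$$\mathbb P(p_j^*\le u\mid\mathcal D)\le u\,\mathbb E[M_j\mid\mathcal D]\quad\text{for all }u\ge0 .$$

Given $\mathcal D$, the variables $k^{(j)}$ and $p_j^*$ are independent. The $j$-th term of (3) therefore has mean at most $q\gamma_j\mathbb EM_j\le q\gamma_j\pi^2/6$. Sum over $j$. □

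### B.4 Proof of Theorem 6

*Proof.* The padded p-values never change once computed, so the selection sets are nested. Put $\sigma=\sqrt{2m}$, $\theta=1-1/\sigma$ and $\pi_h=\mathbb P(H=h)=\theta^{h-1}/\sigma$.

**Reduction to a deterministic inequality.** Fix $j$ with $\gamma_j>0$ and condition on $\mathcal F_j$. For $l\ne j$, let $b_l$ be the expression for $mp_l$ in (1) with the sum taken over all of $\mathcal B_j$. It is $\mathcal F_j$-measurable, and $b_l-1\le mp_l\le b_l$.

Let $\kappa_h$ be the value of $k^{(j)}$ when the other entries are $(b_l-1+h)/m$, with entries above one replaced by $\infty$. This sequence is nonincreasing and $\mathcal F_j$-measurable. On $\{H=h\}$, the padded procedure satisfies $\kappa_{h+1}\le k^{(j)}\le\kappa_h$.

Put $x_h=m\min\{1,q\gamma_j\kappa_h\}$. If $H=h$ and $j$ is a selected null, then $v=mp_j^*+h$ satisfies

$$v\le x_h,\qquad mq\gamma_jk^{(j)}\ge\max\{x_{h+1},v\}.$$

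By (4), the $j$-th term of (3) has conditional mean at most $q\gamma_j\sum_h\pi_h\phi_h$, where

$$\phi_h=\int_h^\infty\frac{\mathbb 1\{v\le x_h\}}{\max\{x_{h+1},v\}}\,dv=\Big(1-\frac h{x_{h+1}}\Big)_++\int_1^m\frac{\mathbb 1\{v>h,\ x_{h+1}<v\le x_h\}}v\,dv .$$

It remains to prove that $\sum_h\pi_h\phi_h\le1$.

**Two elementary bounds.** Let $y=m/\sigma$, so that $y\ge\sqrt3$. Then $\theta^m(1+y)\le e^{-y}(1+y)\le1/2$. This first gives

$$\frac{\mathbb E\min\{H,m\}}m=\frac{\sigma(1-\theta^m)}m\ge\frac1\sigma.\tag{7}$$

Second, we claim that

$$\sum_{i=0}^{\ell-1}(i+1)\theta^i\ge\ell\qquad\text{for }0\le\ell\le m.\tag{8}$$

At $\ell=m$, the left side is $\sigma^2[1-\theta^m(1+y)]\ge m$. The summands are log-concave and start at one, so those that are at least one form an initial segment. The difference between the two sides of (8) therefore first rises and then falls. It is nonnegative at both endpoints, which proves (8).

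**Conclusion.** For $0<x\le m$ and $h\ge1$,

$$\Big(1-\frac hx\Big)_+=1-\frac{\min\{h,m\}}m-\int_1^m\mathbb 1\{v>h,\ v>x\}\frac h{v^2}\,dv .$$

Together with (7), this gives $\sum_h\pi_h\phi_h\le1-1/\sigma+\int_1^m\rho(v)\,dv$, where

$$\rho(v)=\sum_{1\le h<v}\pi_h\Big[\frac{\mathbb 1\{x_{h+1}<v\le x_h\}}v-\frac{h\,\mathbb 1\{x_{h+1}<v\}}{v^2}\Big].$$

Fix a non-integer $v\in(1,m)$. Let $J=\lfloor v\rfloor$, and let $g$ be the least $h\ge1$ with $x_{h+1}<v$. If there is no such $g\le J$, then $\rho(v)=0$. Otherwise, the first indicator can be nonzero only at $h=g$, and the second equals one for all $h\ge g$. By (8),

$$\sum_{h=g}^Jh\theta^{h-g}\ge g-1+\sum_{i=0}^{J-g}(i+1)\theta^i\ge J .$$

Hence $\rho(v)\le\pi_g(v-J)/v^2\le1/(\sigma v^2)$. Its integral is at most $1/\sigma$, so $\sum_h\pi_h\phi_h\le1$. Summing over $j$ gives $\mathrm{FDR}_t\le q$. □

### B.5 Proof of Theorem 7

*Proof.* Put $\eta=\mathbb EH+1$, $x=qm/2$, $b=\lfloor x\rfloor$ and $N=m+1$. If $\eta>x/4$, both conclusions follow from $\eta^2\ge\eta>qm/8$. So assume $\eta\le x/4$. Then $x\ge4$ and $b\ge3qm/8$.

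By Markov's inequality, $H+U_1\in(0,2\eta]$ with probability at least $1/2$. The interval $(2x-a,2x-a+1]$ meets $(0,2\eta]$ only for $a\in(2x-2\eta,2x+1)$, a range containing at most $4\eta$ integers. For one of them,

$$\delta:=\mathbb P(2x-a<H+U_1\le2x-a+1)\ge\frac1{8\eta}.$$

If $H$ is deterministic, we can take $\delta\ge1/2$. Note that $a\ge b$ and $N-a-b\ge m-3x\ge m/4$.

Number $N$ items in strictly decreasing order of $\hat\mu$. Give response $-1$ to the items in $B=(b,b+a]$ and response $0$ to the rest. Permute them uniformly and use $(c_1,c_2)=(-1,0)$. Let $I_1,I_2$ be the two test items, and let $Q_j=\{mp_j^+\le2x\}$ be the event that candidate $j$ passes level two.

**Candidate 2.** This candidate is always null, and its term in (3) has mean

$$\mathbb P(mp_2^+\le x,\ Q_1^c)+\tfrac12\mathbb P(mp_2^+\le2x,\ Q_1).$$

We have $mp_2\le I_2$. Replacing the two inequalities by $I_2\le b$ and $I_2\le2b$ therefore increases each probability by at most $\eta/N$. So the mean is at least

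$$\frac{b-3\eta/2}N+\frac12\big[\mathbb P(b<I_2\le2b,\ Q_1)-\mathbb P(I_2\le b,\ Q_1)\big].$$

Compare $I_2=i\in(b,2b]$ with $I_2=i'\le b$, coupling the two cases by exchanging items $i$ and $i'$. The count $L_1$ is never larger in the first case. When $I_1>a+b$, it equals $a-1$ in the first case and $a$ in the second. Hence

$$\mathbb P(Q_1\mid I_2=i)-\mathbb P(Q_1\mid I_2=i')\ge\delta/4 .$$

Candidate 2 thus contributes at least $(b+b\delta/8-3\eta/2)/N$.

**Candidate 1.** Given $I_1$, the count $L_2$ is uniform on $\{0,\dots,n\}$, so $Q_2$ is independent of $I_1$. Candidate 1 is null when $I_1\in B$, and then $mp_1\le I_1-b$. By the same replacement argument, it contributes at least

$$\frac{b\,\mathbb P(Q_2^c)-\eta}N+\frac{a\,\mathbb P(Q_2)-(\eta+1)}{2N}\ge\frac{\min\{b,a/2\}-2\eta}N\ge\frac{x-3\eta}N .$$

Adding the two contributions and using $b\ge x-\eta$ gives

$$\mathrm{FDR}_2\ge\frac{qm+b\delta/8-11\eta/2}{m+1}.$$

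Since $q\le\eta/2$, the assumption $\mathrm{FDR}_2\le q$ forces $b\delta\le48\eta$. With $\delta\ge1/(8\eta)$, this gives $\eta^2\ge qm/1024$. With $\delta\ge1/2$, it gives $\eta\ge qm/256$. □

## References

- Bai, T., Zhao, Y., Yu, X., and Yang, A. Y. Multivariate conformal selection. *ICML*, 2025.
- Barber, R. F. and Samworth, R. J. False discovery rate control with compound p-values. arXiv:2507.21465, 2025.
- Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.
- Benjamini, Y. and Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 2001.
- Cheliotis, D. and Papadatos, N. On sequential maxima of exponential sample means, with an application to ruin probability. *Electronic Communications in Probability*, 2019.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. 2014.
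- Fischer, L., Xu, Z., and Ramdas, A. An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683, 2024.
- Fithian, W. and Lei, L. Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 2022.
- Hoeffding, W. A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 1951.
- Jin, Y. and Candès, E. J. Selection by prediction with conformal p-values. *Journal of Machine Learning Research*, 2023.
- Lim, R. Almost controlled: The FDR of Benjamini-Hochberg on weighted conformal p-values. arXiv:2611.21509, 2026.
- Liu, K., Xi, H., Vong, C.-M., and Wei, H. Online conformal selection with accept-to-reject changes. arXiv:2508.13838, 2025.
- *Sharp false discovery rate bounds for the Benjamini–Hochberg procedure under conditional independence.* arXiv:2612.48850.
- Su, W. J. The FDR-linking theorem. arXiv:1812.08965, 2018.
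- Sun, Z., Yu, C., Ming, R., and Jing, B. Conformal selection for hierarchical streaming data. arXiv:2611.26328, 2026.
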